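# Ellipsoidal Uncertainty in Dissipative Flow Networks Admits a Quasi-Polynomial Scenario Reduction: Arbitrary Topologies and the Case of Natural Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady flows in a network where the potential drop along each edge is a nonlinear increasing function of the flow. An operator fixes source injections, terminal potentials and compression before the customers' loads are known, and seeks the best guaranteed profit under bounds on the potentials. Vuffray, Misra and Chertkov showed that two load scenarios suffice when the loads range over a box, and they left ellipsoids open. We extend their theorem to the sum of a box and an ellipsoid, on every graph. If the loads are nonnegatively correlated and the dissipation functions satisfy a doubling condition, we compute in quasi-polynomial time a list of scenarios that certifies both feasibility and profit. The certificate uses a safety margin that is an arbitrarily small fixed fraction of the allowed potential range. The proof shows that, near any scenario, all potentials are controlled by the total loads of polynomially many sets of customers. The result covers natural gas networks with loops, additive compressors and flow reversals. For these networks we also show that the problem is NP-hard if the margin is removed or if arbitrary correlations are allowed.

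## I. Introduction

In the maximum profit problem, a commodity is bought at sources and sold at terminals, while internal customers must be served along the way. In gas, water and resistive networks the operator cannot choose routes. Flows are determined by nodal potentials, and these must stay within limits.

We consider the adjustable robust version of the problem. The operator decides first, the customers' loads then take any value in an uncertainty set, and the network settles into a steady state. There is one group of constraints for each possible load vector. For a box, the main theorem of Vuffray, Misra and Chertkov [1] reduces these to two groups, because potentials increase with injections. An ellipsoid generally has no largest or smallest point, and [1, Section VI] poses this case as an open problem. Passing to an enclosing box is very conservative. If $n$ customers with loads in a unit ball lie behind one pipe, the flow in that pipe deviates by at most $\sqrt n$, while the box allows a deviation of $n$.

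Later work falls into three groups. The first extends monotonicity to transient flows and more general actuators, keeping interval uncertainty [2], [3]. The second treats coupled loads exactly. For the polyhedral sets arising from capacity bookings, there are polynomial algorithms on trees and on a single cycle [4], [5], and the general case is coNP-hard [6]. Closest to our aim, Thürauf, Grübel and Schmidt [7] characterize robust feasibility on any graph, for general uncertainty sets, by polynomially many worst-case scenarios. Each of those scenarios is a global optimum of a nonconvex program. The third group obtains certificates from sum-of-squares hierarchies [8] or convex restrictions [9]. To our knowledge, no earlier method is guaranteed to reach an arbitrarily small margin in subexponential time for ellipsoids on general graphs.

Our main result, Theorem 1, gives such a guarantee in quasi-polynomial time and contains the theorem of [1] as the case of a trivial ellipsoid. The proof has several stages. Bounded potentials force each set of customers to have capacity comparable to its load fluctuation (Theorem 2). This lets us group the customers into regions that can be supplied along short paths (Theorem 4). Loads with nearly equal regional totals then produce nearly equal potentials (Theorem 5). Finally, regional totals can be matched in a few moves, which we enumerate (Corollary 6).

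$$\text{cut inequality}\ \Rightarrow\ \text{supply plans}\ \Rightarrow\ \text{regional totals}\ \Rightarrow\ \text{covering}\ \overset{\text{monotonicity}}{\Longrightarrow}\ \text{Theorem 1}$$

Several tools are borrowed. Theorem 2 is an isocapacitary inequality in the spirit of Maz'ya [10], and Theorem 5 uses De Giorgi's iteration over level sets [11]. Supply plans are modelled on Räcke's decomposition trees [12] and on hop-constrained oblivious routing [13]. Testing a demand through set totals is the idea behind congestion approximators [14]. We also use ball carving [15], multiplicative weights [16], and an energy decrement argument as in [17]. Our contribution is to make these tools control the nonlinear potentials uniformly over an ellipsoid.

Section II states the model and the main result. Section III proves the cut inequality. Section IV constructs the regions and completes the proof. Section V treats gas networks and gives the hardness results, and Section VI lists open questions.

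## II. Formulation and the Main Result

### A. Dissipative Flow Networks

Let $G=(V,E)$ be a connected graph with $N$ nodes, divided into sources $S$, customers $R$ and terminals $T$, with $R,T\neq\emptyset$. Flows $\phi_{ij}=-\phi_{ji}$, potentials $\pi_i$ and injections $q_i$ satisfy

$$\sum_{j\in\partial i}\phi_{ij}=q_i,\qquad \pi_i-\pi_j=f_{ij}(\phi_{ij}).\tag{1}$$

Each dissipation function $f_{ij}$ is an increasing bijection of $\mathbb R$, and $f_{ij}(t)=-f_{ji}(-t)$.

A *decision* is a triple $y=(q_S,\pi_T,f)$ from an admissible set, which incorporates the bounds on $\pi_T$. A *scenario* is a vector $q\in\mathbb R^R$. For each decision and scenario, (1) has a unique solution, found by convex minimization [1, Theorem 2]. We write $\pi(q)$ for its potentials, suppressing $y$. By [1, Corollary 4],

$$q\le q'\quad\Longrightarrow\quad\pi(q)\le\pi(q').\tag{2}$$

For $\beta,\Gamma\ge1$, we call $f$ *$(\beta,\Gamma)$-regular* if, for every edge and all bounded intervals $I'\subseteq I$ of positive length,

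$$|f_{ij}^{-1}(I)|\le\Gamma\,\big(|I|/|I'|\big)^{\beta}\,|f_{ij}^{-1}(I')|.\tag{3}$$

This doubling condition does not depend on the resistance of an edge or on an additive compression term. The usual gas, water and Ohmic laws are $(1,4)$-regular (Section V). Throughout, the constants $C,C_1,C_2$ and those implicit in $\lesssim$ depend only on $\beta$ and $\Gamma$.

### B. Robust Maximum Profit with Ellipsoidal Uncertainty

The uncertainty set is

$$Q=[\underline q,\overline q]+B,\qquad B=\{Z\xi:\|\xi\|_2\le1\},\qquad\Sigma=ZZ^{\top}.$$

It is a box when $\Sigma=0$ and an ellipsoid when $\underline q=\overline q$. As in [1], the loss is

$$\operatorname{cost}(y,\pi)=\sum_{i\in S}g_i(q_i)-\sum_{t\in T}h_t\Big(\sum_{j\in\partial t}f_{tj}^{-1}(\pi_t-\pi_j)\Big)$$

with nondecreasing $h_t$. It is therefore nondecreasing in the potentials outside $T$.

Given $y$, a cost bound $x$ and a margin $\theta\ge0$, call a scenario $q$ *$\theta$-safe* if

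$$\underline\pi_i+\theta\le\pi_i(q)\le\overline\pi_i-\theta\quad(i\notin T),\qquad\operatorname{cost}\big(y,\pi(q)+\theta\mathbf 1_{V\setminus T}\big)\le x.$$

Let $\mathrm{OPT}(\theta)$ be the infimum of $x$ over pairs $(y,x)$ for which every $q\in Q$ is $\theta$-safe. The adjustable robust problem of [1] is $\mathrm{OPT}(0)$. We measure margins against the potential range

$$W=\max_{i\notin T}(\overline\pi_i-\underline\pi_i)\in(0,\infty).$$

Two parameters describe an ellipsoid with $\Sigma\ne0$. Extend $B$ and $\Sigma$ by zeros outside $R$, and put

$$\nu(\rho)=\max_{z\in B}\langle z,\rho\rangle=\sqrt{\rho^{\top}\Sigma\rho},\qquad\nu(U)=\nu(\mathbf 1_U),\qquad\sigma_i=\nu(\{i\}).$$

Thus $\nu(U)$ is the largest deviation of the total load of $U$. Let $R_+=\{i:\sigma_i>0\}$ and $\sigma_*=\min_{i\in R_+}\sigma_i$. The first parameter is

$$L=\log_2(2NA),\qquad\text{where }A=\sum_i\sigma_i/\sigma_*.$$

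The second is a number $\kappa\ge1$ such that

$$0\le\rho'\le\rho\quad\Longrightarrow\quad\nu(\rho')\le\kappa\,\nu(\rho).\tag{4}$$

If all entries of $\Sigma$ are nonnegative, as for uncorrelated or positively correlated loads, then $\kappa=1$ works. Condition (4) also holds if $\Delta\preceq\Sigma\preceq\kappa^2\Delta$ for a diagonal matrix $\Delta$. So every nondegenerate ellipsoid has a finite $\kappa$.

A *step* is an operation on real numbers (arithmetic, a power or a comparison), an evaluation of some $f_{ij}^{-1}$, or one solution of (1) for a given scenario.

**Theorem 1 (Scenario Reduction under Ellipsoidal Uncertainty).** *Suppose that all admissible $f$ are $(\beta,\Gamma)$-regular. Let $0<\varepsilon\le1$ and $X=\kappa L/\varepsilon$. Given a decision $y$, a deterministic algorithm lists a finite set $\mathcal L(y)\subseteq Q$ in at most*

$$\exp\big(C\,X^{6\beta^2+18\beta+11}\big)\tag{5}$$

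*steps, with the following property for every $x$. If all scenarios in $\mathcal L(y)$ are $\varepsilon W$-safe, then all scenarios in $Q$ are $0$-safe. Consequently, every feasible point of*

$$\underset{y,\,x}{\text{minimize}}\quad x\qquad\text{subject to}\quad q\text{ is }\varepsilon W\text{-safe for all }q\in\mathcal L(y)\tag{6}$$

*is robustly feasible, and the value of (6) lies between $\mathrm{OPT}(0)$ and $\mathrm{OPT}(\varepsilon W)$.*

*If $\Sigma=0$, the conclusions hold with $\mathcal L(y)=\{\underline q,\overline q\}$ and $\varepsilon=0$, without regularity.*

The last sentence is the main theorem of [1]. For fixed $\varepsilon$ and $\kappa$ and polynomially bounded $A$, the bound (5) is quasi-polynomial in $N$. It does not depend on the topology, the resistances, the nominal loads or the compression. Like the result of [1], the theorem removes the quantifier over scenarios and leaves a minimization over $y$ that may be nonconvex. Like the scenarios of [7], our list depends on $y$.

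Our strategy is to approximate every potential vector that an ellipsoid can produce, and then to handle the box by (2). We will use two consequences of (4):

$$\sum_i|z_i|\rho_i\le4\kappa\,\nu(\rho)\quad(z\in2B,\ \rho\ge0),\qquad\nu(U)\ge\frac{\sigma_*}{\kappa}\quad(\emptyset\ne U\subseteq R_+).\tag{7}$$

For the first, split $\rho$ according to the sign of $z$. Each part contributes at most $2\kappa\nu(\rho)$. For the second, compare $U$ with one of its elements.

## III. Capacity of Dissipative Flow Networks: the Test Function Method

Assume $\Sigma\ne0$. Fix a decision $y$, a center $q^0$ and a *base scenario* $\hat q\in q^0+B$. Two scenarios in $q^0+B$ form a *wide pair* if their potentials differ by more than $W$ at some node. A wide pair shows that one of its members violates the potential bounds, so our procedures stop when they find one.

For an edge $e=\{i,j\}$, write $|\nabla_ew|=|w_i-w_j|$. With $\hat\Delta=\pi_i(\hat q)-\pi_j(\hat q)$, define

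$$u_e(t)=f_{ij}^{-1}(\hat\Delta+t)-f_{ij}^{-1}(\hat\Delta-t),\qquad t\ge0.$$

This function is increasing and does not depend on the orientation of $e$. By (3),

$$u_e(\lambda t)\le\Gamma\lambda^\beta u_e(t)\qquad(\lambda\ge1).\tag{8}$$

For $q\in q^0+B$, let $z=q-\hat q\in2B$, let $d=\pi(q)-\pi(\hat q)$, and let $\psi$ be the difference of the two flows. We call both $(z,d,\psi)$ and $(-z,-d,-\psi)$ *increments*. In any increment, $d$ vanishes on $T$ and $\psi_{ij}$ has the sign of $d_i-d_j$. Moreover, (3) gives

$$(2^\beta\Gamma)^{-1}u_e(|\nabla_ed|)\le|\psi_{ij}|\le u_e(|\nabla_ed|).\tag{9}$$

For every $v$ vanishing on $T$, flow conservation gives

$$\langle z,v\rangle=\sum_{\{i,j\}\in E}\psi_{ij}(v_i-v_j).\tag{10}$$

We now replace each edge by parallel *links*, one for each scale of the potential drop. There is a link $a=(e,s)$ for each edge $e$ and each power of two $s\in(1/(8N),1/2]$. Its length and capacity are

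$$s_a=s,\qquad c_a=\Gamma\big(128(\beta+1)\kappa\big)^{\beta+1}u_e(Ws).$$

Each edge gives at least $3$ and at most $2L$ links. We put $|\nabla_aw|=|\nabla_ew|$.

**Theorem 2 (Cut Inequality).** *Let $w:V\to[0,1]$ vanish on $T$. In $N^{O(1)}$ steps one can either find a wide pair or certify that*

$$\nu(U)\le\sum_ac_a\big(|\nabla_aw|-s_a\big)_+\qquad\text{for all }U\subseteq\{i:w_i=1\}.\tag{11}$$

*Proof.* Put $\ell_e=2|\nabla_ew|$ if $|\nabla_ew|>1/(2N)$, and $\ell_e=0$ otherwise. Let $\tilde w_i=\min\{1,\operatorname{dist}_\ell(i,T)\}$. Along a simple path, the edges with $\ell_e=0$ change $w$ by less than $1/2$ in total. Hence $\tilde w=1$ wherever $w=1$. Set $\rho=\tilde w^{\beta+1}$, so that $\nu(U)\le\kappa\nu(\rho)$. If $\nu(\rho)=0$ we are done.

Otherwise solve (1) at the two scenarios

$$q^\pm=q^0\pm\Sigma\rho/\nu(\rho)\in q^0+B.$$

Stop if either forms a wide pair with $\hat q$. Since $\langle q^+-\hat q,\rho\rangle+\langle\hat q-q^-,\rho\rangle=2\nu(\rho)$, we now have an increment with

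$$\langle z,\rho\rangle\ge\nu(\rho),\qquad\|d\|_\infty\le W.$$

Let $\Lambda=8\kappa W$ and take the test function $v_i=\rho_i(1-d_i/\Lambda)$. By (7), $\langle z,v\rangle\ge\nu(\rho)/2$. Therefore $\nu(U)\le2\kappa\langle z,v\rangle$, and it remains to bound the positive terms in (10).

For such a term, name the ends of $e$ so that $d_i>d_j$ and $v_i>v_j$. We have

$$\Lambda(v_i-v_j)=(\rho_i-\rho_j)(\Lambda-d_j)-\rho_i(d_i-d_j),\qquad0<\Lambda-d_j\le2\Lambda.$$

It follows that $\rho_i>\rho_j$ and

$$v_i-v_j\le2(\rho_i-\rho_j),\qquad d_i-d_j\le2\Lambda(\rho_i-\rho_j)/\rho_i.$$

Also $\rho_i-\rho_j\le(\beta+1)\tilde w_i^\beta\ell_e$, so $\ell_e>0$. There is then a link $a=(e,s)$ with $2s\le|\nabla_ew|<4s$. It satisfies $\ell_e<8s$ and $\ell_e\le4(|\nabla_ew|-s)$. Hence

$$v_i-v_j\le8(\beta+1)\tilde w_i^\beta\big(|\nabla_ew|-s\big),\qquad d_i-d_j\le\frac{128(\beta+1)\kappa}{\tilde w_i}\,Ws.$$

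By (8) and (9),

$$\psi_{ij}\le\Gamma\big(128(\beta+1)\kappa/\tilde w_i\big)^\beta u_e(Ws).$$

The powers of $\tilde w_i$ cancel in the product, which gives $2\kappa\psi_{ij}(v_i-v_j)\le c_a(|\nabla_aw|-s_a)$. Summing proves (11). ∎

## IV. Regional Structure of Dissipative Flow Networks

The cut inequality concerns one function at a time. In this section we use polynomially many instances of it to control the whole ellipsoid.

### A. Capacitated Networks

This subsection uses the physics only through Theorem 2. Merge the terminals into a root $o$ and discard loops. Let $m$ be the number of remaining links, and set

$$\chi=\lfloor\log_2N\rfloor+1\le L,\qquad K=\lceil\log_2A\rceil+1\le L,\qquad\alpha=16K\chi(\chi+1)^2.$$

We first recall ball carving [15], with one cluster reserved for the root.

**Lemma 3 (Colored Clusters).** *Let $D$ be a metric on at most $N$ points, one of which is $o$. In $N^{O(1)}$ steps one can partition the points into clusters, each with a center in the cluster and a color in $\{0,\dots,\chi\}$, so that:*

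1. *every point is within distance $2\chi$ of its center;*
2. *distinct clusters of the same color are at distance greater than $2$;*
3. *the set $\{i:D(i,o)<1\}$ is a cluster with center $o$.*

*Proof.* Give color $0$ to the cluster in item 3. For each further color, let $Y$ start as the set of uncolored points. While $Y\ne\emptyset$, pick a center $\zeta\in Y$ and write $Y_r=\{i\in Y:D(i,\zeta)\le r\}$. Take the least even $r\ge0$ with $|Y_{r+2}|\le2|Y_r|$. Make $Y_r$ a cluster of the current color and delete $Y_{r+2}$ from $Y$.

Minimality gives $r\le2\log_2N$, and the deletion gives item 2. Each color takes at least half of the uncolored points, so $\chi$ further colors suffice. ∎

A *supply plan* is a finite list of pairs $(U,P)$. Here $U$ is a nonempty subset of $R_+$, called a *region*, and $P$ is a nonempty directed simple path of links with $\sum_{a\in P}s_a\le4\chi$. Each $i\in R_+$ must belong to the regions of at most $K$ pairs, and the paths of those pairs must concatenate to a walk from $o$ to $i$.

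Write $\nabla_Pw$ for the value of $w$ at the end of $P$ minus its value at the start. If $w_o=0$, then

$$w_i=\sum_{(U,P):\,i\in U}\nabla_Pw\qquad(i\in R_+).\tag{12}$$

The *congestion* of a plan on the link $a$ is

$$\gamma_a=\frac1{c_a}\sum_{(U,P):\,a\in P}\nu(U).$$

**Theorem 4 (Supply Plans).** *In $(NL)^{O(1)}$ steps one can find either a wide pair or an explicit probability distribution on supply plans with $\mathbb E\gamma_a\le3\alpha$ for every link $a$.*

*Proof.* Whenever we use (11), we run the procedure of Theorem 2. We may assume that it never finds a wide pair.

*One plan for given prices.* Let $p_a>0$ be prices on the links. We construct a plan with

$$\sum_ap_a\gamma_a\le\alpha\sum_ap_a.\tag{13}$$

Put $\Omega=\sigma_*/2$. Choose weights $\omega_a$ proportional to $p_a/c_a$ and normalized by $\sum_ac_a\omega_a=\Omega$. For $0\le k<K$, let $D_k$ be the shortest path metric for the lengths $s_a+2^k\omega_a$. These metrics increase with $k$. Apply Lemma 3 to each of them and let $\zeta_k(i)$ be the center assigned to $i$. Finally set $\zeta_K(i)=i$.

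The function $w=\min\{1,D_0(\cdot,o)\}$ satisfies $(|\nabla_aw|-s_a)_+\le\omega_a$. By (11), any node with $w_i=1$ has $\sigma_i\le\Omega<\sigma_*$. Hence $\zeta_0(i)=o$ for all $i\in R_+$.

At each level $k=1,\dots,K$, group the nodes of $R_+$ by the pair $(\zeta_{k-1}(i),\zeta_k(i))$. Discard the groups whose two centers coincide. Give each remaining group $U$ a $D_{k-1}$-shortest path $P$ from its first center to its second. The two centers are within $D_{k-1}$-distance $4\chi$, so

$$\sum_{a\in P}s_a\le4\chi,\qquad\sum_{a\in P}\omega_a\le4\chi\,2^{1-k}.$$

These pairs form a supply plan. We claim that

$$\sum_{U\text{ at level }k}\nu(U)\le2(\chi+1)^2\,2^k\Omega.\tag{14}$$

At level $K$ the regions are singletons, and the sum is at most $A\sigma_*\le2^K\Omega$.

Now let $k<K$. Every region $U$ has $D_k(U,o)\ge1$, since otherwise both of its centers would be $o$. So $w^U=(1-D_k(\cdot,U))_+$ vanishes at $o$ and equals $1$ on $U$. By (11),

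$$\nu(U)\le2^k\sum_{a\text{ with an end in }\operatorname{supp}w^U}c_a\omega_a.$$

Each region inherits a pair of colors from its two clusters. Distinct regions with the same pair are at $D_k$-distance greater than $2$, so their functions $w^U$ have disjoint supports. Each link is thus counted at most $2(\chi+1)^2$ times, which proves (14). Summing over the levels gives

$$\sum_ac_a\omega_a\gamma_a=\sum_{(U,P)}\nu(U)\sum_{a\in P}\omega_a\le\alpha\Omega.$$

This is (13).

*Averaging the plans.* Start with all $p_a=1$. In round $r$, construct a plan satisfying (13), with congestions $\gamma^r_a$. They are not all zero, by (7). Put $t_r=1/\max_a\gamma_a^r$ and multiply each $p_a$ by $1+t_r\gamma_a^r$. Stop when

$$\Phi:=\max_a\sum_rt_r\gamma_a^r\ge2\log_2m.$$

Each round adds $1$ to at least one of these $m$ sums, so there are $O(m\log m)$ rounds. Let $t=\sum_rt_r$. From (13) and the inequality $1+\xi\ge2^\xi$ on $[0,1]$, the final prices satisfy

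$$2^\Phi\le\sum_ap_a\le m\,e^{\alpha t}.$$

Thus $\Phi/2\le\alpha t\log_2e$, and so $\Phi/t\le3\alpha$. Give the plan of round $r$ probability $t_r/t$. ∎

One can picture a plan as a system of depots. Each customer is reached through at most $K$ short trips, and the customers of a region share a trip. The theorem says that the links can carry the fluctuations of all regions at once, up to a polylogarithmic factor.

### B. Dissipative Flow Networks

We now return to the nonlinear steady states.

**Theorem 5 (Regional Totals Control the Potentials).** *There is an explicit $\eta\in(0,1)$ with $1/\eta\lesssim X^{3\beta^2+9\beta+5}$ and the following property. Let $\mathcal U$ be the family of regions occurring in a distribution from Theorem 4. If $q\in q^0+B$ satisfies*

$$\Big|\sum_{i\in U}(q_i-\hat q_i)\Big|\le\eta\,\nu(U)\qquad\text{for all }U\in\mathcal U,\tag{15}$$

*then $\|\pi(q)-\pi(\hat q)\|_\infty\le\varepsilon W$.*

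*Proof.* Suppose the conclusion fails. Choose the sign of the increment $(z,d,\psi)$ so that $\max_id_i>\varepsilon W$. For a positive integer $J$ fixed below, put $\tau=\varepsilon W/J$ and

$$w^l=\min\{1,(d/\tau-l+1)_+\},\qquad F_l=\langle z,w^l\rangle,\qquad l=1,\dots,J.$$

Each $w^l$ vanishes on $T$, and $w^l=1$ wherever $w^{l+1}>0$. We will show that $F_l$ decays geometrically, although $F_J/F_1$ cannot be very small.

*Large jumps are controlled by $F_l$.* The function $w^l$ is a nondecreasing, $1/\tau$-Lipschitz function of $d$. So (9) and (10) give

$$\sum_eu_e\big(\tau|\nabla_ew^l|\big)\,|\nabla_ew^l|\le2^\beta\Gamma F_l.\tag{16}$$

In particular $F_l\ge0$. Let $0<\delta\le1$. Every path of a plan has length at most $4\chi$, so

$$\big(|\nabla_Pw^l|-\delta\big)_+\le\sum_{a\in P}\Big(|\nabla_aw^l|-\frac{\delta s_a}{4\chi}\Big)_+.\tag{17}$$

If a link $a=(e,s)$ contributes to the right side, then $Ws\le\frac{4\chi J}{\varepsilon\delta}\,\tau|\nabla_ew^l|$. For such a link, (8) gives

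$$c_a\lesssim\kappa\,(XJ/\delta)^\beta\,u_e\big(\tau|\nabla_ew^l|\big).$$

Multiply (17) by $\nu(U)$, sum over the plan, and take expectations. We have $\mathbb E\gamma_a\lesssim L^4$, at most $2L$ links per edge, and $\kappa L^5\le X^5$. With (16), this yields

$$\mathbb E\sum_{(U,P)}\nu(U)\big(|\nabla_Pw^l|-\delta\big)_+\le M\delta^{-\beta}F_l,\qquad M=C_1X^{\beta+5}J^\beta,\tag{18}$$

where $C_1\ge1$. Call a pair *$l$-steep* if $|\nabla_Pw^l|\ge1/K$. Taking $\delta=1/(2K)$ in (18) gives

$$\mathbb E\sum_{(U,P)\ l\text{-steep}}\nu(U)\le M'F_l,\qquad M'=(2K)^{\beta+1}M.\tag{19}$$

*Geometric decay.* Now fix

$$\delta=\frac1{16\kappa KM'},\qquad\eta=\frac{\delta^\beta}{2M}.$$

Let $l<J$ and consider one plan. Write $\nabla_Pw^{l+1}=b_P+r_P$, where $r_P$ is the point of $[-\delta,\delta]$ nearest to $\nabla_Pw^{l+1}$. Then $|b_P|=(|\nabla_Pw^{l+1}|-\delta)_+$. Since $z$ is supported on $R_+$, (12) gives

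$$F_{l+1}=\sum_{(U,P)}b_P\sum_{i\in U}z_i+\sum_{i\in R_+}z_i\,r(i),\qquad r(i)=\sum_{(U,P):\,i\in U}r_P.$$

By (15) and (18), the expectation of the first sum is at most $\eta M\delta^{-\beta}F_{l+1}=F_{l+1}/2$.

In the second sum, $|r(i)|\le K\delta$. If $r(i)\ne0$, some path of $i$ has an endpoint where $w^{l+1}>0$, and hence $w^l=1$. The walk of $i$ starts at $o$, where $w^l=0$, and consists of at most $K$ paths. So $i$ lies in the region of an $l$-steep pair. By (7), the second sum is at most

$$4\kappa K\delta\sum_{(U,P)\ l\text{-steep}}\nu(U).$$

By (19), its expectation is at most $F_l/4$. Thus $F_{l+1}\le F_{l+1}/2+F_l/4$, that is, $F_{l+1}\le F_l/2$.

*The first and last levels.* Clearly $F_1\le\sum_i|z_i|\le2A\sigma_*$. For a lower bound on $F_J$, apply (10) to $v=(d-\varepsilon W)_+$. All terms are nonnegative. At least one is positive, because $G$ is connected and $v$ is nonconstant. So $\langle z,v\rangle>0$, and some $i\in R_+$ has $d_i>\varepsilon W$. At this node $w_i^J=1$, so every plan contains a $J$-steep pair. By (7) and (19), $F_J\ge\sigma_*/(\kappa M')$.

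Combining these bounds and using $A\le2^X$, we obtain

$$2^{J-1}\le2A\kappa M'\lesssim2^XX^{2\beta+6}J^\beta.$$

This is false for $J=\lceil C_2X\rceil$ with $C_2$ large enough, which is the desired contradiction. With this choice, $M\lesssim X^{2\beta+5}$ and $1/\delta\lesssim X^{3\beta+7}$. The stated bound on $1/\eta$ follows. ∎

The regions depend on the base scenario, but $\eta$ does not. We can therefore move the base scenario and apply the theorem again.

**Corollary 6 (Covering of the Steady States).** *Within the bound (5), one can find either a wide pair or a list $\mathcal L\subseteq q^0+B$ such that every $q\in q^0+B$ has some $\hat q\in\mathcal L$ with*

$$\|\pi(q)-\pi(\hat q)\|_\infty\le\varepsilon W.$$

*Each listed scenario has the form $q^0+\Sigma\sum_k\lambda_k\mathbf 1_{U_k}$, with at most $\lceil\eta^{-2}\rceil$ terms.*

*Proof.* Build a tree of depth $\lceil\eta^{-2}\rceil$ whose nodes are points of the unit ball, with root $0$. At a node $\hat\xi$, apply Theorem 4 with base scenario $\hat q=q^0+Z\hat\xi$, and stop if it finds a wide pair. Each region $U$ gives a unit vector $b_U=Z^{\top}\mathbf 1_U/\nu(U)$. The children of $\hat\xi$ are the projections of the points $\hat\xi\pm\eta b_U$ onto the unit ball. Let $\mathcal L$ consist of all base scenarios in the tree. They have the stated form, because projection onto the ball is a rescaling.

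Take $q=q^0+Z\xi$ with $\|\xi\|_2\le1$. If (15) fails at $\hat\xi$, then some $b=\pm b_U$ has $\langle\xi-\hat\xi,b\rangle>\eta$. Hence

$$\|\xi-(\hat\xi+\eta b)\|_2^2<\|\xi-\hat\xi\|_2^2-\eta^2.$$

Projection does not increase the distance to $\xi$, so the same decrease holds for a child. The squared distance is at most $1$ at the root, so it cannot decrease in this way $\lceil\eta^{-2}\rceil$ times. Thus (15) holds at some node, and Theorem 5 applies there.

Each node takes $(NL)^{O(1)}$ steps and has $(NL)^{O(1)}$ children. The total is $\exp(O(L\eta^{-2}))$, which is within (5). ∎

*Proof of Theorem 1.* Apply Corollary 6 with $q^0=\underline q$ and with $q^0=\overline q$. Both ellipsoids lie in $Q$. If a wide pair appears, let $\mathcal L(y)$ be that pair. Its members cannot both be safe, so the required implication holds.

Otherwise let $\mathcal L(y)$ be the union of the two lists. Every $q\in Q$ satisfies $\underline q+z\le q\le\overline q+z$ for some $z\in B$. By (2) and Corollary 6, there are $q',q''\in\mathcal L(y)$ with

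$$\pi(q')-\varepsilon W\mathbf 1_{V\setminus T}\le\pi(q)\le\pi(q'')+\varepsilon W\mathbf 1_{V\setminus T}.$$

If $q'$ and $q''$ are $\varepsilon W$-safe, these inequalities and the monotonicity of the cost show that $q$ is $0$-safe. So the value of (6) is at least $\mathrm{OPT}(0)$. It is at most $\mathrm{OPT}(\varepsilon W)$ because $\mathcal L(y)\subseteq Q$.

When $\Sigma=0$, the displayed inequalities hold by (2) alone, with $q'=\underline q$, $q''=\overline q$ and $\varepsilon=0$. ∎

## V. Illustration with Natural Gas Networks

In the gas model of [1], the potential is the squared pressure. A pipe with resistance $r_{ij}>0$ and additive compression $b_{ij}$ has

$$f_{ij}(\phi)=r_{ij}\,\phi|\phi|-b_{ij}.$$

More generally, the law $r\operatorname{sgn}(\phi)|\phi|^p-b$ with $p\ge1$ is $(1,2p)$-regular. To check this, use affine changes of variables and symmetry to reduce to $f^{-1}(t)=\operatorname{sgn}(t)|t|^{1/p}$ and $I=[t_0,1]$ with $-1\le t_0<1$. On $I$ the slope is at least $1/p$, so $|f^{-1}(I')|\ge|I'|/p$. If $t_0\ge0$, then $|f^{-1}(I)|\le|I|$. If $t_0<0$, then $|f^{-1}(I)|\le2\le2|I|$. This proves (3). It covers gas ($p=2$), the Hazen–Williams law for water ($p\approx1.85$) and Ohm's law ($p=1$).

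**Corollary 7 (Gas Networks).** *For any gas network and any ellipsoid with $\Sigma_{ij}\ge0$ for all $i,j$ and $A\le N^{O(1)}$, the reduction of Theorem 1 takes $\exp\big(O((\varepsilon^{-1}\log N)^{35})\big)$ steps.*

The sign condition holds, for example, when each load is the sum of an individual fluctuation and a response to weather that has the same direction for all customers. No assumption on flow directions is needed. For a pure ellipsoid, Corollary 6 also controls quantities that are not monotone in the loads. Every potential difference is reproduced within $2\varepsilon W$, and hence every pipe flow within $2\sqrt{\varepsilon W/r_{ij}}$.

Theorem 1 solves the following *$\varepsilon$-gap problem*: for a fixed decision, distinguish the case where all scenarios are $\varepsilon W$-safe from the case where some scenario is not $0$-safe. The next result shows that both the margin and a restriction on correlations are needed.

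**Theorem 8 (Limits of the Reduction).** *For gas networks with rational data, zero cost and $\underline q=\overline q$, the $\varepsilon$-gap problem is NP-hard in each of these cases:*

1. *$\varepsilon=N^{-8}$, and $\Sigma$ is diagonal with entries in $\{0,1\}$;*
2. *$\varepsilon$ is a sufficiently small absolute constant, $G$ is a path, and $\kappa,A\le N^{O(1)}$.*

*Proof.* Both networks have a single terminal $o$, with $\pi_o=0$. All other nodes are customers. We may assume that the input graph $H$ has a large number $n$ of vertices.

*Case 1.* Computing the independence number $\operatorname{ind}(H)$ of a cubic graph is NP-hard [18]. Let $A_H$ be its adjacency matrix. The Motzkin–Straus theorem [19] states that the minimum of $t^{\top}(I+A_H)t$ over the probability simplex is $1/\operatorname{ind}(H)$.

Put $b=n^4$, $\lambda=b^{-3}$ and $\operatorname{sq}(s)=\operatorname{sgn}(s)\sqrt{|s|}$. Create a node $i$ for each vertex of $H$, and let the injections at these nodes range over the unit ball. Add a node $v$ with injection $0$ for each edge of $H$, and a node $u$ with injection $-4n\lambda^2\sqrt b$. The pipes are specified by

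$$\phi_{io}=\operatorname{sq}(\pi_i),\qquad\phi_{vi}=\lambda\operatorname{sq}(\pi_v-\pi_i)\quad(i\in v),$$

$$\phi_{vu}=4\lambda^2\operatorname{sq}(\pi_v-\pi_u+b),\qquad\phi_{iu}=2\lambda^2\operatorname{sq}(\pi_i-\pi_u-b).$$

Substituting $\pi_i=2$ and $\pi_v=\pi_u=3$ into (1) gives injections above every scenario. The opposite potentials give injections below every scenario. By (2), all potentials lie in $[-3,3]$.

Again by (2), $\pi_u$ is maximized at a scenario with $q_i=\sqrt{t_i}$ and $t$ in the simplex. For any such scenario, conservation at $i$ and at $v=\{i,j\}$ gives

$$\pi_i=t_i+O(b^{-2}),\qquad\pi_v=(t_i+t_j)/2+O(b^{-2}).$$

For bounded $s$,

$$2\sqrt b\,\big(\operatorname{sq}(s\pm b)\mp\sqrt b\big)=s\mp\frac{s^2}{4b}+O(b^{-2}).$$

Conservation at $u$ therefore reads

$$8(1-n\pi_u)=\frac1{4b}(t-\pi_u\mathbf 1)^{\top}(I+A_H)(t-\pi_u\mathbf 1)+O(nb^{-2}).$$

This first gives $\pi_u=1/n+O(1/b)$. Substituting back and using $(I+A_H)\mathbf 1=4\cdot\mathbf 1$, we get

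$$\max\pi_u=\frac1n-\frac{1/\operatorname{ind}(H)-4/n}{32nb}+O(n^{-8}).$$

Consecutive values of $\operatorname{ind}(H)$ change the main term by at least $n^{-7}/32$. Place $\overline\pi_u$ midway between the two values to be distinguished, and set all other bounds to $\pm4$. Then $W=8$, and the margin obtained exceeds $8N^{-8}$.

*Case 2.* Let $D$ be a signed vertex–edge incidence matrix of a graph $H$. Then

$$\mu:=\max_{\|\xi\|_2\le1}\|D\xi\|_1=\max_{s\in\{\pm1\}^n}\|D^{\top}s\|_2=2\sqrt{\operatorname{maxcut}(H)}.$$

Maximum cut has an NP-hard constant multiplicative gap [20]. So for some rational $\gamma\in(0,1)$ it is NP-hard, given a rational $k\ge1$, to distinguish $\mu\le k$ from $\mu\ge(1+\gamma)k$.

Put $a=n^{-2}$ and $t=D\xi$. Take a path of $2n^5$ pipes ending at $o$, each with law $f(\phi)=\phi|\phi|/(4an^4)$. To each vertex $v$ of $H$ assign $n^4$ consecutive pairs of pipes, carrying the flows $a+t_v$ and $a-t_v$ toward $o$. The injections producing these flows are affine in $\xi$, so they range over an ellipsoid.

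One pair raises the potential by $|t_v|/n^4$ if $|t_v|\ge a$. Otherwise it raises it by an amount between $|t_v|/n^4$ and $a/n^4$. Since $|t_v|\le\sqrt n$, a single pipe changes the potential by at most $1/n$. Hence all potentials lie in $[-1/n,\mu+2/n]$, and the last node reaches at least $\mu$ in some scenario.

Now replace $\Sigma$ by $\Sigma+N^{-4}I$. This makes $\kappa$ and $A$ polynomially bounded. The new ellipsoid contains the old one and lies within Euclidean distance $N^{-2}$ of it. Such a displacement changes each flow by at most $N^{-3/2}$ and each potential by $O(N^{-1/2})$.

Impose the bounds $[-k,(1+\gamma/2)k]$, so that $W\le3k$. If $\mu\le k$, all scenarios are $(\gamma/12)W$-safe. If $\mu\ge(1+\gamma)k$, some scenario violates a bound. ∎

Thus, unless NP has quasi-polynomial algorithms, no algorithm for the gap problem achieves a bound of the form (5) with $1/\varepsilon$ or $\kappa$ replaced by its logarithm.

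## VI. Path Forward

The two-scenario theorem for boxes extends to ellipsoids on every graph, at the price of a small margin and a quasi-polynomial list. Every steady state is close to one produced by a combination of a few regional load deviations. Three questions remain.

- **Polynomial time.** The exponent in Corollary 7 is far too large for direct use, and we have not tried to optimize it. We do not know whether polynomial time is possible for fixed $\varepsilon$ and $\kappa$. Theorem 8 does not exclude it.
- **Other uncertainty sets.** Theorems 2, 4 and 5 use only that $B$ is compact, convex and symmetric, satisfies (4), and allows linear optimization. Euclidean geometry enters in Corollary 6. It would be useful to find a replacement for that step for budgeted sets.
- **Other physical models.** Monotonicity persists for multiplicative compressors and for slow transients [3]. Our argument also uses that each flow depends only on a potential difference, so those settings need a new version of (9).
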